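# A Sampling Theorem for Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann boundary control of the heat equation in the unit cube of $\mathbb R^d$ is studied, with observation at the final time $T$. The control acts on one face and is discretized by functions which are piecewise linear in time. The state and the space variables are not discretized. We ask which time grids $t_k\uparrow T$ work for all values of the regularization parameter $\nu$ at once. If the numbers $1/(T-t_k)$ are separated, the answer depends on their lower Beurling density $D$. Bounded discrete controls reach every state that bounded controls reach if and only if $D>\frac1{2\pi}$ for $d=1$, and $D>\frac{3\sqrt3}{8\pi}$ for $d\ge2$. Without control constraints, the discrete optimal value is quasi-optimal uniformly in $\nu$ above these thresholds, and it is not below them. For reachable targets and fine infinite grids, error estimates with constants independent of $\nu$ are proved. Box constraints are covered under a Slater condition. On finite geometric grids, the dependence on $\nu$ is logarithmic.

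**Keywords:** *Linear-quadratic optimal control problems, heat equation, non-uniform grids, sampling, Beurling density, reachable states, error estimates.*

**MSC 2020:** Primary 49N10, secondary 49M25, 93B03, 93C57, 94A20

## 1. Introduction

We consider the optimal control problem

$$(\mathrm P):\quad \min\ J(u)=\tfrac12\|y(T)-y_d\|_Y^2+\tfrac\nu2\|u\|_U^2\quad\text{subject to (1.1) and }u\in C$$

for the heat equation

$$\begin{aligned}y_t&=\Delta y&&\text{in }(0,T)\times\Omega\\ y(0)&=y^o&&\text{in }\Omega\\ \partial_ny&=u&&\text{on the face }\{1\}\times\Gamma\\ \partial_ny&=0&&\text{on the rest of }\partial\Omega.\end{aligned}\tag{1.1}$$

Here $\Omega=(0,1)\times\Gamma$, and $\Gamma=(0,1)^{d-1}$ is a single point for $d=1$. Further, $Y=L^2(\Omega)$, $U=L^2((0,T)\times\Gamma)$, $y^o,y_d\in Y$ and $\nu>0$. In the *constrained case*, $C=\{u\in U:a\le u\le b\}$ with real numbers $a<b$. In the *unconstrained case*, $C=U$.

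Only the control is discretized, and only in time. Let $0=t_0<t_1<\dots$ be a grid with $t_k\to T$, and let $e_k$ be its piecewise linear hat functions. We put

$$U_\sigma=\Big\{u\in U:\ u=\sum_ku_ke_k,\ u_k\in L^2(\Gamma)\Big\},\qquad C_\sigma=C\cap U_\sigma .$$

Problem $(\mathrm P_\sigma)$ is obtained from (P) by replacing $C$ with $C_\sigma$.

For $d=1$, Rösch [16] proved the convergence order $\frac32$ on the finite grids $t_i=T-T(1-i/n)^4$. He assumed $y_d\in H^2(0,1)$ and a non-degeneracy condition at $t=T$. Piecewise constant controls had been treated by Malanowski [13]. For later results, which include the discretization of the state, see Meidner and Vexler [14] and Springer and Vexler [18]. In these papers $\nu$ is fixed.

If the aim is to hit the target, then $\nu$ has to be small. The tests in [16] show that the optimal control then oscillates strongly near $T$. In the limit $\nu\to0$ one arrives at exact controllability, whose numerical treatment is severely ill-conditioned, see Münch and Zuazua [15]. Known results for small $\nu$ tie this parameter to the mesh, as in Boyer [4] and Lü and Wang [12], or impose a measure condition on the adjoint state, as in von Daniels and Hinze [6]. Wang, Yang and Zhang [19] obtain approximate null controllability with controls that are piecewise constant on an equidistant grid. Burq and Moyano [5] reach the target zero exactly by interior impulses at a sequence of times. These results do not tell which grids preserve *all* reachable states, or which grids give a discretization that is stable uniformly in $\nu$.

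We answer these questions for (1.1). The main observation is that, in the variable

$$s=\frac1{T-t},$$

the boundary values of all adjoint states are band-limited up to a small remainder. The exact bandwidth is

$$\beta_1=\frac12,\qquad\beta_d=\frac{3\sqrt3}8\quad(d\ge2).\tag{1.2}$$

The larger value is produced by modes which oscillate along the controlled face with a wave number near $\sqrt{3/8}\,s$. Consequently, the control problem has a Nyquist rate. The critical step size at time $t$ is $2\pi(T-t)^2$ for $d=1$ and $\frac{8\pi}{3\sqrt3}(T-t)^2$ for $d\ge2$.

Several tools are classical. Estimates of exponential sums by infinite products go back to Schwartz [17] and Fattorini and Russell [8]. The reciprocal time is used in the description of the reachable space by Bergman spaces, see [1, 9, 10]. Integral transforms related to (3.7) below are used by Ervedoza and Zuazua [7]. The method of weak limits and the density theorems for band-limited functions are due to Beurling [2] and Landau [11].

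Section 2 contains the optimality conditions and the main results. The adjoint states are analyzed in Section 3. The sampling theorems are proved in Section 4 and the error estimates in Section 5. Section 6 gives examples.

## 2. Optimality conditions and main results

Let $S:U\to Y$ be the bounded operator which maps $u$ to $y(T)$ for $y^o=0$. Let $y_*$ be the difference of $y_d$ and the uncontrolled final state. Then

$$J(u)=\tfrac12\|Su-y_*\|_Y^2+\tfrac\nu2\|u\|_U^2 .$$

For $\rho\in Y$, the function $S^*\rho$ is the trace on the controlled face of the solution of the adjoint equation

$$-p_t=\Delta p,\qquad\partial_np=0,\qquad p(T)=\rho .$$

The following optimality conditions are standard.

**Lemma 2.1.** *The problems* (P) *and* $(\mathrm P_\sigma)$ *have unique solutions $\bar u$ and $u_\sigma$. They are characterized by*

$$(S^*(S\bar u-y_*)+\nu\bar u,\ u-\bar u)_U\ge0\qquad\forall u\in C,\tag{2.1}$$

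$$(S^*(Su_\sigma-y_*)+\nu u_\sigma,\ u-u_\sigma)_U\ge0\qquad\forall u\in C_\sigma .\tag{2.2}$$

We describe the grid by the numbers $s_k=1/(T-t_k)$.

**Assumption (A):** The grid is separated, that is, $\inf_k(s_{k+1}-s_k)>0$.

The *density* of the grid is

$$D=\lim_{R\to\infty}\ \liminf_{X\to\infty}\ \frac{\#\{k:\ X\le s_k<X+R\}}R .$$

The outer limit exists by superadditivity. Our main result is the following.

**Theorem 2.1.** *Suppose that Assumption* (A) *holds. For every $u\in L^\infty((0,T)\times\Gamma)$ there exists a bounded $v\in U_\sigma$ with $Sv=Su$ if and only if*

$$D>\frac{\beta_d}\pi .\tag{2.3}$$

*In this case one can achieve $\|v\|_\infty\le c\|u\|_\infty$, where $c$ depends only on $d$ and the grid.*

The same threshold decides on the stability of $(\mathrm P_\sigma)$.

**Theorem 2.2.** *Suppose that Assumption* (A) *holds, and consider the unconstrained case. If $D>\beta_d/\pi$, then $SU_\sigma=SU$ and*

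$$J(u_\sigma)\le c\,J(\bar u)\qquad\text{for all }\nu>0\text{ and }y^o,y_d\in Y,$$

*where $c$ depends only on $d$ and the grid. If $D<\beta_d/\pi$, then $SU_\sigma\ne SU$, and there is a fixed $y_*\in SU$ with $J(u_\sigma)/J(\bar u)\to\infty$ as $\nu\to0$.*

Theorem 2.2 leaves the case $D=\beta_d/\pi$ open. The positive assertions of both theorems carry over to every refinement of the grid, whether it is separated or not.

For the error estimates we require a reachable target. Neither Assumption (A) nor a condition on the active set is needed.

**Assumption (B):** There is $u^\dagger\in U$ with $Su^\dagger=y_*$. In the constrained case, $a+\delta\le u^\dagger\le b-\delta$ holds with some $\delta>0$.

In the next two theorems, $c$ and $\sigma_0>0$ depend only on $T$ and $d$ and, in the constrained case, on $a$, $b$ and $\delta$.

**Theorem 2.3.** *Suppose that Assumption* (B) *holds and that $s_{k+1}-s_k\le\sigma\le\sigma_0$ for all $k$. Then, for all $\nu>0$,*

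$$\|\bar u-u_\sigma\|_U\le c\,\sigma^2\|u^\dagger\|_U\qquad\text{in the unconstrained case,}\tag{2.4}$$

$$\|\bar u-u_\sigma\|_U\le c\,\sigma\qquad\text{in the constrained case.}\tag{2.5}$$

*Under the stronger grading*

$$s_{k+1}-s_k\le\sigma\,(s_0/s_k)^{(d+1)/3},\tag{2.6}$$

*the right-hand side of* (2.5) *can be replaced by $c\,\sigma^{3/2}$.*

A grid which serves all $\nu$ has to be infinite (Example 6.2). If $\nu$ is given, then finitely many nodes suffice.

**Theorem 2.4.** *Suppose that Assumption* (B) *holds, and let $0<\nu\le1$ and $n\ge2$. Define $U_\sigma$ by the finite grid*

$$t_k=T-T(\nu/n)^{8k/n}\quad(k=0,\dots,n),\qquad t_{n+1}=T.$$

*Then* (2.4) *and* (2.5) *hold with $\sigma=64\,n^{-1}\ln^2(n/\nu)$, provided that $\sigma\le\sigma_0$.*

## 3. Auxiliary results

From now on, functions of time are written in the variable $\tau=T-t=1/s$. The norm of $L^q((0,T)\times\Gamma)$ is denoted by $\|\cdot\|_q$, and $c$ is a generic constant.

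Let $\psi_j$, $j\in\mathbb N_0^{d-1}$, be the normalized Neumann eigenfunctions of $\Gamma$. They are products of cosines and uniformly bounded, and their eigenvalues are $\mu_j=\pi^2|j|^2$. For $d=1$ there is only $\psi=1$ with eigenvalue $0$. We denote by $\mathcal E$ the space of finite real sums

$$\varphi(\tau,\xi)=\sum_{n\ge0,\,j}a_{nj}\,e^{-\lambda_{nj}\tau}\psi_j(\xi),\qquad\lambda_{nj}=n^2\pi^2+\mu_j .$$

These are the functions $S^*\rho$, where $\rho$ is a finite sum of eigenfunctions. We always write $F(s,\xi)=\varphi(1/s,\xi)$.

To treat a single tangential mode, let $\mu\ge1$ and $\lambda_n=\mu+n^2\pi^2$. Let $E_\mu$ be the span of the functions $e^{-\lambda_n\tau}$, $n\ge0$. The entire function $Q(z)=\sqrt{\mu+z}\,\sinh\sqrt{\mu+z}$ has order $\frac12$ and the simple zeros $-\lambda_n$, with $|Q'(-\lambda_n)|\ge\frac12$. Hence

$$B(z)=\frac{Q(-z)}{Q(z)}=\prod_{n\ge0}\frac{\lambda_n-z}{\lambda_n+z}$$

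is the Blaschke product of the right half-plane with the zeros $\lambda_n$.

**Lemma 3.1.** *Every $\varphi\in\mathcal E$ satisfies*

$$|a_{nj}|\le c\,e^{3\sqrt{\lambda_{nj}}}\,\|\varphi\|_1 .\tag{3.1}$$

*For each $\beta>\beta_d$ there are $\theta\in(0,\frac\pi4)$ and $c$, independent of $\varphi$, such that*

$$|F(s,\xi)|\le c\,e^{\beta|s|\sin\theta}\,\|\varphi\|_1\tag{3.2}$$

*for all $\xi\in\Gamma$ and all $s$ in $\Sigma=\{|\arg s|\le\theta,\ |s|\ge s_0/2\}$.*

**Proof.** Let $g=\sum a_ne^{-\lambda_n\tau}\in E_\mu$, and let $\|g\|$ be its norm in $L^1(0,\infty)$. The Laplace transform $\hat g(z)=\sum a_n/(z+\lambda_n)$ is bounded by $\|g\|$ on the imaginary axis. We divide $\hat g$ by the finitely many factors of $B$ which carry its poles and use the maximum principle in the left half-plane. The other factors have modulus at least one there. This gives

$$|\hat g(z)|\le|B(z)|\,\|g\|\qquad(\operatorname{Re}z\le0).\tag{3.3}$$

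Taking residues, we find $|a_n|\le2Q(\lambda_n)\|g\|\le e^{3\sqrt{\lambda_n}}\|g\|$. Therefore there is $\mu_*=\mu_*(T)\ge1$ such that $\int_T^\infty|g|\,d\tau\le\frac12\|g\|$ whenever $\mu\ge\mu_*$. We apply this to

$$g_j(\tau)=e^{-\mu_*\tau}\int_\Gamma\varphi\,\psi_j\,d\xi,\qquad\mu=\mu_j+\mu_* .$$

We obtain $\|g_j\|\le c\|\varphi\|_1$, and (3.1) follows.

Next, let $\beta_d<\beta'<\beta$, take a small $\theta$, and put $\alpha=2\tan\theta$. On the contour $z=-\alpha|\omega|+i\omega$, $\omega\in\mathbb R$, the numbers $\sqrt{\mu\pm z}$ have comparable moduli, and their real parts are bounded away from zero. Both facts hold uniformly in $\mu$. Hence

$$\ln|B(z)|\le c+\operatorname{Re}\sqrt{\mu-z}-\operatorname{Re}\sqrt{\mu+z}=c+\frac12\int_{-\alpha|\omega|}^{\alpha|\omega|}\operatorname{Re}(\mu+x+i\omega)^{-1/2}\,dx .$$

With $\vartheta=\arg(\mu+x+i|\omega|)\in(0,\pi)$ we have

$$|\omega|\,\big(\operatorname{Re}(\mu+x+i\omega)^{-1/2}\big)^2=\sin\vartheta\,\cos^2\frac\vartheta2 .$$

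The maximum of the right-hand side is $\frac{3\sqrt3}8$, attained at $\vartheta=\frac\pi3$. Its value at $\vartheta=\frac\pi2$ is $\frac12$. For $d=1$ only $\mu=\mu_*$ occurs, so that $\vartheta$ is close to $\frac\pi2$ if $\theta$ is small and $|\omega|$ is large. In both cases we get

$$\ln|B(z)|\le c+\alpha\sqrt{\beta'|\omega|}.$$

Let $s\in\Sigma$ and $\tau=1/s$. On the contour, $\operatorname{Re}(z\tau)\le-\frac\alpha2|\omega|\operatorname{Re}\tau$. Moreover,

$$\max_\omega\ \alpha\Big(\sqrt{\beta'|\omega|}-\frac{|\omega|}2\operatorname{Re}\tau\Big)=\frac{\beta'\tan\theta}{\operatorname{Re}\tau}\le\frac{\beta'|s|\sin\theta}{\cos^2\theta}.$$

The inversion formula $g_j(\tau)=\frac1{2\pi i}\int e^{z\tau}\hat g_j(z)\,dz$ and (3.3) now yield

$$|g_j(\tau)|\le c\,|s|^2\exp\Big(\frac{\beta'|s|\sin\theta}{\cos^2\theta}\Big)\|\varphi\|_1 .$$

We use this for the at most $c|s|^{d-1}$ indices with $\sqrt{\mu_j}\le6/\operatorname{Re}\tau$. By (3.1), all other indices together contribute at most

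$$c\sum_{n,j}e^{-\lambda_{nj}\operatorname{Re}\tau/2}\,\|\varphi\|_1\le c\,|s|^{d/2}\|\varphi\|_1 .$$

The factor $e^{\mu_*\tau}$ is bounded for $s\in\Sigma$. Thus (3.2) holds if $\theta$ is so small that $\beta'<\beta\cos^2\theta$. ∎

The next lemma makes precise in which sense $F$ is band-limited. For real $s\ge s_0$ we introduce the majorant

$$M(s,\xi)=\int_{s_0}^\infty\frac{|F(r,\xi)|}{(1+|s-r|)^{d+3}}\,dr+\frac{\|\varphi\|_1}s .$$

In $\|M\|_q$ it is regarded as a function of $\tau=1/s$ and $\xi$.

**Lemma 3.2.** *Let $\beta>\beta_d$. There is an entire function $K$, real on $\mathbb R$, with $|K(s)|\le c_N(1+|s|)^{-N}e^{\beta|\operatorname{Im}s|}$ for all $N$, such that every $\varphi\in\mathcal E$ satisfies*

$$F(s,\xi)=\int_{s_0}^\infty K(s-r)F(r,\xi)\,dr+R(s,\xi),\qquad|\partial_s^iR|\le c\,s^{-2}\|\varphi\|_1\tag{3.4}$$

*for $s\ge s_0$ and $i=0,1,2$. Moreover,*

$$|\partial_s^iF|\le cM\quad(i=0,1,2),\qquad\|M\|_q\le c\|\varphi\|_q\quad(q=1,2),\tag{3.5}$$

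$$M(s,\xi)\le c\,s^{d+1}\|\varphi\|_1 .\tag{3.6}$$

**Proof.** Choose $\varepsilon>0$ with $\beta-2\varepsilon>\beta_d$, and apply Lemma 3.1 with $\beta-2\varepsilon$. Let $\chi$ be the Fourier transform of a real even function in $C_c^\infty(-\varepsilon,\varepsilon)$, normalized by $\chi(0)=1$. We put $\gamma=\beta-\varepsilon$ and

$$K(s)=\chi(s)\frac{\sin\gamma s}{\pi s}=K_+(s)-K_-(s),\qquad K_\pm(s)=\frac{\chi(s)e^{\pm i\gamma s}}{2\pi is}.$$

Let $\Sigma_\pm$ be the upper and lower half of $\partial\Sigma$, running from $s_0/2$ to infinity. The function $F$ is bounded on $\Sigma$, because $\varphi$ is a finite sum. We suppress $\xi$. Cauchy's theorem gives

$$\int_{s_0/2}^\infty K(r-s)F(r)\,dr=F(s)+\int_{\Sigma_+}K_+(r-s)F(r)\,dr-\int_{\Sigma_-}K_-(r-s)F(r)\,dr .$$

On $\Sigma_\pm$, the exponential decay of $K_\pm$ compensates the growth (3.2), and $|r-s|\ge c(|r|+s)$. Hence the last two integrals and their derivatives are bounded by $cs^{-2}\|\varphi\|_1$. The same is true for the integral over $(s_0/2,s_0)$. This proves (3.4) and the first part of (3.5).

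The second part follows from Hölder's inequality, from $|d\tau|=s^{-2}ds$, and from $r\le cs(1+|s-r|)$.

If $\varphi$ consists of a single tangential mode, the last inequality also gives $|F|\le cM\le cs^2\|\varphi\|_1$. For general $\varphi$ we sum over the modes as at the end of the proof of Lemma 3.1. This yields $|F|\le cs^{d+1}\|\varphi\|_1$, and (3.6) follows. ∎

Because of the remainder in (3.4), we need a separate uniqueness result.

**Lemma 3.3.** *Let $g(\tau)=\sum_{n\ge0}a_ne^{-n^2\pi^2\tau}$ with $|a_n|\le ce^{cn}$. Suppose that $G(s)=g(1/s)$ grows at most polynomially as $s\to+\infty$. If $G$ vanishes on an increasing sequence of positive numbers $r_i$ with $i/r_i\to\varrho\in(\frac1{2\pi},\infty)$, then $g=0$.*

**Proof.** Let $A\in[0,\infty]$ be the supremum of all real $\alpha$ with $G(s)=O(e^{-\alpha s})$. For large real $w$, termwise integration gives the subordination formula

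$$P(w):=\sum_{n\ge0}a_ne^{-n\pi w}=\frac w{2\sqrt\pi}\int_0^\infty s^{-1/2}e^{-w^2s/4}G(s)\,ds .\tag{3.7}$$

The right-hand side is holomorphic for $\operatorname{Re}w^2>-4A$. The left-hand side is a power series in $e^{-\pi w}$. If its abscissa of convergence $w_0$ is finite, then it has a singular point with $\operatorname{Re}w=w_0$ and $|\operatorname{Im}w|\le1$.

Suppose that $A>\frac14$. Then the right-hand side is holomorphic near the whole strip $|\operatorname{Im}w|\le1$, and so $w_0=-\infty$. By (3.7), $P$ is odd. Comparing coefficients, we get $g=0$.

It remains to exclude $A\le\frac14$. In this case the same argument gives $w_0\le\sqrt{1-4A}$. Estimating the series for $g$ termwise, we see that $G$ has exponential type in the sector $|\arg s|\le\frac\pi4$ and that

$$\ln|G(x\pm ix)|\le\tfrac12(1-4A)x+o(x)\qquad(x\to\infty).$$

The product $Z(s)=\prod(1-s^2/r_i^2)$ satisfies $\ln|Z(x\pm ix)|=\pi\varrho x+o(x)$ and $\ln|Z(x)|\le o(x)$. Furthermore, $|Z(s)|\ge\exp(-|s|^{3/2})$ on a sequence of circles whose radii tend to infinity, see Boas [3].

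Let $\alpha<\pi\varrho-\frac12(1-4A)$. Then $e^{\alpha s}G(s)/Z(s)$ is bounded on the boundary of the sector. By the Phragmén–Lindelöf principle it is bounded inside, which implies $A\ge\alpha$. We conclude that $A\ge\pi\varrho-\frac12+2A$. Hence $A<0$, a contradiction. ∎

Finally, we show that the whole band $(-\beta_d,\beta_d)$ is present in the adjoint states.

**Lemma 3.4.** *Let $f$ be a real function whose Fourier transform belongs to $C_c^\infty((-\beta_d,\beta_d)\setminus\{0\})$. For all large $X$ there is an element $g_X(\tau)\psi_j(\xi)$ of $\mathcal E$, with $j$ depending on $X$, such that*

$$X^{2/q}\,\|g_X-f(X-X^2\,\cdot)\|_{L^q(0,T)}\to0\qquad(X\to\infty,\ q=1,2).$$

**Proof.** We put $\mu=\mu_j+1$ and $m=\mu/X^2$. For $d=1$ we have $m\to0$. For $d\ge2$ we choose $j$ such that $m\to\frac38$. With $r=|m+i\eta|$ it holds that

$$\big(\operatorname{Re}(m+i\eta)^{-1/2}\big)^2=\frac{r+m}{2r^2}.$$

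For $m=0$, this exceeds $1$ exactly if $0<|\eta|<\frac12$. For $m=\frac38$, it exceeds $1$ exactly if $r<\frac34$, that is, if $|\eta|<\frac{3\sqrt3}8$. We write $f(x)=\int\tilde f(\eta)e^{-i\eta x}d\eta$. Then there is $\varepsilon>0$ such that, for large $X$,

$$\operatorname{Re}(m+i\eta)^{-1/2}\ge1+\varepsilon\qquad\text{on }\operatorname{supp}\tilde f .$$

Let $\mathcal B$ be the unitary Fourier multiplier with symbol $B(i\omega)$. A function in $L^2(0,\infty)$ is orthogonal to $E_\mu$ exactly if its Laplace transform vanishes at all $\lambda_n$. Thus the orthogonal complement of $E_\mu$ is $\mathcal BL^2(0,\infty)$. The distance in $L^2(0,\infty)$ between $f_X(\tau)=f(X-X^2\tau)$ and $E_\mu$ therefore equals $\|\mathcal B^*f_X\|_{L^2(0,\infty)}$.

Put $\kappa=\sqrt{m+i\eta}$. On the support of $\tilde f$ we have

$$\overline{B(iX^2\eta)}=\frac\kappa{\bar\kappa}\,e^{2iX\operatorname{Im}\kappa}+O(e^{-cX}).$$

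Up to an exponentially small error in $L^2(\mathbb R)$, the function $\mathcal B^*f_X$ is therefore equal to

$$\int\tilde f(\eta)\,\frac\kappa{\bar\kappa}\,\exp\Big(iX\big[\eta(X\tau-1)+2\operatorname{Im}\kappa\big]\Big)\,d\eta .$$

The $\eta$-derivative of the square bracket is $X\tau-1+\operatorname{Re}\kappa^{-1}\ge X\tau+\varepsilon$, and its higher derivatives are uniformly bounded. By repeated integration by parts, the integral is $O(X^{-N}(1+X\tau)^{-N})$ for $\tau\ge0$ and every $N$.

Hence there is $g\in E_\mu$ with $\|g-f_X\|_{L^2(0,\infty)}\le X^{-3}$. We take $g_X=e^\tau g$. The assertion follows, since $X^{2/q}\|(e^\tau-1)f_X\|_{L^q(0,T)}\to0$ by dominated convergence. ∎

## 4. The sampling theorems

Assumption (A) holds throughout this section, and $q\in\{1,2\}$. We define the local means and a discrete norm by

$$m_k=\int_0^Te_k\,d\tau,\qquad\varphi_k(\xi)=\frac1{m_k}\int_0^T\varphi\,e_k\,d\tau,\qquad|\varphi|_q=\Big(\sum_km_k\int_\Gamma|\varphi_k|^q\,d\xi\Big)^{1/q}.$$

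Jensen's inequality gives $|\varphi|_q\le\|\varphi\|_q$. The reverse estimate is the *sampling inequality*

$$\|\varphi\|_q\le c\,|\varphi|_q\qquad\forall\varphi\in\mathcal E.\tag{4.1}$$

**Lemma 4.1.** *Let $q'$ be the exponent conjugate to $q$. Inequality* (4.1) *holds if and only if $S(U_\sigma\cap L^{q'})=SL^{q'}$. In this case, for every $u\in L^{q'}$ there is $v\in U_\sigma$ with $Sv=Su$ and $\|v\|_{q'}\le c\|u\|_{q'}$.*

**Proof.** The equation $Sv=Su$ means that $(v,\varphi)=(u,\varphi)$ for all $\varphi\in\mathcal E$. For $v=\sum v_ke_k$ we have $(v,\varphi)=\sum m_k\int_\Gamma v_k\varphi_k\,d\xi$. Moreover, $\|v\|_{q'}$ is equivalent to the norm of $(v_k)$ which is dual to $|\cdot|_q$.

If (4.1) holds, then $(\varphi_k)\mapsto(u,\varphi)$ is a functional of norm at most $c\|u\|_{q'}$. A Hahn–Banach extension provides the coefficients $v_k$.

Conversely, suppose that $U_\sigma\cap L^{q'}$ is mapped onto $L^{q'}/\ker S$. By the open mapping theorem, $v$ can be chosen with $\|v\|_{q'}\le c\|u\|_{q'}$. Then $|(u,\varphi)|\le c\|u\|_{q'}|\varphi|_q$ for all $u$, which is (4.1). ∎

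A set $\Lambda\subset\mathbb R$ is called a *limit grid* if it is the local limit of the translates $\{s_k-X_n\}_k$ for some sequence $X_n\to\infty$. By Assumption (A), every such sequence of translates has a convergent subsequence, and every limit grid is separated. Its lower Beurling density is

$$D^-(\Lambda)=\lim_{R\to\infty}\inf_{x\in\mathbb R}\frac{\#(\Lambda\cap[x,x+R])}R .$$

**Lemma 4.2.** *Every limit grid satisfies $D^-(\Lambda)\ge D$, and equality holds for at least one of them.*

**Proof.** The inequality follows from the definitions. For each $n$ there is $X_n\ge n$ such that $[X_n,X_n+r)$ contains at most $(D+\frac1n)r$ nodes $s_k$ for all $r=1,\dots,n$. Otherwise, we could join intervals which violate this bound and would find at least $(D+\frac1n)(R-n)$ nodes in every interval $[X,X+R)$ with $X\ge n$. This contradicts the definition of $D$. A limit grid along these $X_n$ has at most $Dr$ points in $(0,r)$ for every $r\in\mathbb N$. ∎

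**Remark.** Suppose that a continuous real function is orthogonal to all hat functions of a grid. Then one of its second antiderivatives vanishes at all nodes. By Rolle's theorem, an interval with $m+2$ nodes contains at least $m$ zeros of the function.

**Lemma 4.3.** *If $D>\beta_d/\pi$, then* (4.1) *holds for $q=1$ and $q=2$.*

**Proof.** We use Lemma 3.2 with $\beta_d<\beta<\pi D$.

*Step 1.* We claim that for every $\eta>0$ there is $N\ge s_0$ such that

$$|F(s,\xi)|\le N\sum_{|s_k-s|\le N}|\varphi_k(\xi)|+\eta\,M(s,\xi)\tag{4.2}$$

for all $\varphi\in\mathcal E$, $\xi\in\Gamma$ and $s\ge N$.

Suppose that this fails for every large $N=n$, with some $\varphi^n$, $\xi_n$ and $s=X_n\ge n$. Put $f_n(x)=\varphi^n(1/(X_n+x),\xi_n)$ for $x\ge s_0-X_n$, and normalize by $f_n(0)=1$. Then $M(X_n,\xi_n)\le1/\eta$. This has two consequences. The remainders in (3.4) tend to zero, locally uniformly in $x$. Furthermore, the measures $(1+|x|)^{-d-3}f_n(x)\,dx$ have bounded mass.

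We pass to a subsequence along which these measures converge weakly-$*$ and the translated grids converge to a limit grid $\Lambda$. By (3.4), $f_n$ converges locally uniformly on $\mathbb R$ to an entire function $f$ with

$$f(0)=1,\qquad|f(x)|\le c(1+|x|)^{d+3}e^{\beta|\operatorname{Im}x|}\quad(x\in\mathbb C).$$

The hat functions $e_k$ are piecewise linear in the variable $X_n-X_n^2\tau=X_nx/(X_n+x)$, which tends to $x$ in $C^1_{\rm loc}$. The means $\varphi^n_k(\xi_n)$ with $|s_k-X_n|\le n$ are bounded by $1/n$. Hence $f$ is orthogonal to all hat functions of $\Lambda$.

By the Remark and Lemma 4.2, $f$ has at least $(2D-o(1))r$ zeros in $[-r,r]$. Jensen's formula now gives $2Dr\le\frac{2\beta}\pi r+o(r)$. This contradicts $\beta<\pi D$, and (4.2) is proved.

*Step 2.* Assumption (A) implies $s_k^{-2}\le cm_k$. We integrate (4.2) and choose $\eta$ so small that the last term is absorbed by means of (3.5). The result is

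$$\|\varphi\|_q\le c\,|\varphi|_q+c\,\|\varphi\|_{L^q((1/N,T)\times\Gamma)}.\tag{4.3}$$

Suppose that there are $\varphi^n\in\mathcal E$ with $\|\varphi^n\|_q=1$ and $|\varphi^n|_q\to0$. By (3.1), a subsequence converges coefficientwise, and uniformly for $\tau$ bounded away from zero. Its limit $\varphi$ is not zero because of (4.3), and all its means vanish.

Let $e^{-\mu_j\tau}g(\tau)\psi_j$ be a non-zero tangential mode of $\varphi$. By (3.1), (3.5) and (3.6), $g$ satisfies the growth conditions of Lemma 3.3. Since $D>\frac1{2\pi}$, the Remark provides $m$ and $R$ with $m/R>\frac1{2\pi}$ such that $g(1/s)$ has at least $m$ zeros in $[lR,(l+1)R)$ for all large integers $l$. We select $m$ zeros from each of these intervals. Then Lemma 3.3 gives $g=0$, a contradiction. ∎

For the converse we use two classical theorems on separated sets $\Lambda\subset\mathbb R$.

- *Landau* [11]. Let $W$ be a finite union of bounded intervals. If $\|H\|_{L^2}\le c\|H|_\Lambda\|_{\ell^2}$ for all $H\in L^2(\mathbb R)$ with spectrum in $W$, then $D^-(\Lambda)\ge|W|/(2\pi)$.
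- *Beurling* [2]. Suppose that no non-zero entire function of exponential type at most $\beta$, bounded on $\mathbb R$, vanishes on a local limit of translates of $\Lambda$. Then $D^-(\Lambda)>\beta/\pi$.

**Lemma 4.4.** *If* (4.1) *holds for $q=2$, then $D\ge\beta_d/\pi$. If it holds for $q=1$, then $D>\beta_d/\pi$.*

**Proof.** *Step 1.* Let $f\neq0$ be as in Lemma 3.4. We insert $g_X\psi_j$ in (4.1) and substitute $x=X-X^2\tau$. This gives

$$\|f\|_{L^q(\mathbb R)}\le c\,|f|_{X,q}+o(1)\qquad(X\to\infty).\tag{4.4}$$

Here $|\cdot|_{X,q}$ is the discrete norm for the nodes $x_k=X(s_k-X)/s_k$. It is bounded by the norm of $L^q(\mathbb R)$.

The gaps $s_{k+1}-s_k$ are bounded. Indeed, otherwise we let $X$ run through the midpoints of longer and longer gaps. Then every fixed compact set eventually lies in one cell. Since $f$ is the second derivative of a Schwartz function, it can be approximated in $L^q$ by second derivatives of test functions. The means of the latter eventually vanish. Thus $|f|_{X,q}\to0$, contrary to (4.4).

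Every limit grid is therefore a sequence $\Lambda=\{x_k\}_{k\in\mathbb Z}$ whose gaps are bounded from above and from below. Passing to the limit in (4.4), we obtain $\|f\|_{L^q}\le c|f|_{\Lambda,q}$. By density, this extends to all $f\in L^q(\mathbb R)$ with spectrum in $[-\beta_d,\beta_d]$, provided that $\int f=0$ if $q=1$. To see the density, one shrinks the spectrum by a dilation, cuts out a small neighbourhood of zero, and mollifies the Fourier transform.

We take $f=H''$. Its means are twice the second divided differences of $H$. Hence

$$\|H''\|_{L^q}\le c\,\|H|_\Lambda\|_{\ell^q}\tag{4.5}$$

for every limit grid $\Lambda$ and every $H\in L^q(\mathbb R)$ with spectrum in $[-\beta_d,\beta_d]$.

*Step 2.* Let $q=2$. By (4.5), Landau's theorem applies with $W=\{\varepsilon\le|\omega|\le\beta_d\}$ for each $\varepsilon>0$. Together with Lemma 4.2, this gives $D\ge\beta_d/\pi$.

*Step 3.* Let $q=1$. Let $H$ be of exponential type at most $\beta_d$, bounded on $\mathbb R$, and zero on a limit grid $\Lambda$. By Bernstein's inequality, the numbers $b_k=|H'(x_k)|$ are bounded. For $N\ge3$ we apply (4.5) to the integrable functions

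$$H_k(x)=H(x)\Big(\frac1{x-x_k}+\frac1{x_{k+N}-x}\Big)$$

and get

$$\|H_k''\|_{L^1}\le c\,(b_k+b_{k+N}).\tag{4.6}$$

For $1\le i\le N-2$, the function $H_k$ vanishes at $x_{k+i}$ and $x_{k+i+1}$. Consequently,

$$\frac{b_{k+i}}i\le c\,|H_k'(x_{k+i})|\le c\int_{x_{k+i}}^{x_{k+i+1}}|H_k''|\,dx .$$

Summation yields

$$\sum_{i=1}^{N-2}\frac{b_{k+i}}i\le c\,(b_k+b_{k+N})$$

with $c$ independent of $k$ and $N$. We multiply by $e^{-|k|/N}$ and sum over $k\in\mathbb Z$. A shift of $k$ by at most $N$ changes this weight at most by the factor $e$. Therefore

$$\Big(\sum_{i=1}^{N-2}\frac1i\Big)\sum_kb_ke^{-|k|/N}\le c\sum_kb_ke^{-|k|/N}<\infty .$$

For large $N$ this forces $b_k=0$ for all $k$. Then (4.6) gives $H=0$.

By a diagonal argument, local limits of translates of a limit grid are again limit grids. Beurling's theorem thus shows that $D^-(\Lambda)>\beta_d/\pi$ for every limit grid. Lemma 4.2 completes the proof. ∎

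**Proof of Theorem 2.1.** Combine Lemmas 4.1, 4.3 and 4.4 with $q=1$. ∎

**Proof of Theorem 2.2.** If $D>\beta_d/\pi$, Lemmas 4.1 and 4.3 with $q=2$ show that $SU_\sigma=SU$. They also provide $v\in U_\sigma$ with $Sv=S\bar u$ and $\|v\|_U\le c\|\bar u\|_U$. Hence $J(u_\sigma)\le J(v)\le cJ(\bar u)$.

If $D<\beta_d/\pi$, Lemmas 4.1 and 4.4 provide $y_*=Su\notin SU_\sigma$. We have $0<J(\bar u)\le\frac\nu2\|u\|_U^2$. Suppose that $J(u_\sigma)/J(\bar u)$ stays bounded along a sequence $\nu\to0$. Then $u_\sigma$ is bounded and $Su_\sigma\to y_*$. A weak limit $v\in U_\sigma$ satisfies $Sv=y_*$, a contradiction. ∎

## 5. Error estimates

We prove Theorems 2.3 and 2.4 together and assume $\sigma\le1$. We put $\varepsilon=0$ for the grids of Theorem 2.3 and $\varepsilon=(\nu/n)^2$ for the grid of Theorem 2.4. In both cases

$$\varepsilon\le\sigma^2\min(1,\sqrt\nu).\tag{5.1}$$

The last cell of the finite grid has the length $T\varepsilon^4$. It is treated separately.

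**Lemma 5.1.** *The remaining cells can be grouped into intervals $I_l$ with the following properties. The cells in $I_l$ have length at most $h_l|I_l|$, where $h_l\le c\sigma$. For every $\varphi=S^*\rho$, the quantities*

$$M_l(\xi)=\max_{\tau\in I_l}\big(|I_l|\,|\varphi_\tau|+|I_l|^2|\varphi_{\tau\tau}|\big)$$

*satisfy*

$$\Big(\sum_l|I_l|\int_\Gamma M_l^q\,d\xi\Big)^{1/q}\le c\big(\|\varphi\|_q+\varepsilon\|\rho\|_Y\big)\qquad(q=1,2).\tag{5.2}$$

*Under condition* (2.6), *we also have $h_l^3M_l\le c\sigma^3\|\varphi\|_1$.*

**Proof.** By Fatou's lemma it suffices to consider $\varphi\in\mathcal E$.

For the infinite grids we form groups whose length in the variable $s$ lies between $1$ and $2$. On such a group, $|I_l|$ is comparable to $s^{-2}$, and $M(\cdot,\xi)$ varies by a bounded factor only. Since $\partial_\tau=-s^2\partial_s$, estimate (5.2) follows from (3.5). Under (2.6) we can take $h_l\le c\sigma s^{-(d+1)/3}$, and (3.6) gives the last assertion.

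For the finite grid, put $L=8\ln(n/\nu)$ and $G(x)=\varphi(Te^{-x/L},\xi)$. The nodes are $x=k\sigma\in[0,L^2]$. We form groups whose length in $x$ lies between $1$ and $3$, so that $|I_l|$ is comparable to $\tau/L$.

The eigenfunction expansion gives $|\varphi(\tau,\xi)|\le c(1+(\operatorname{Re}\tau)^{-d/4})\|\rho\|_Y$. Hence $|G|\le ce^{dL/4}\|\rho\|_Y$ on the complex square of side $2L$ centred at any $x_0\in[0,L^2]$. We repeat the contour argument of Lemma 3.2 on this square with

$$K_\pm(x)=\frac{\chi(x)\,e^{-dx^2/L}\,e^{\pm i(2d+1)x}}{2\pi ix},$$

where $\chi$ now has exponential type at most $1$. On the respective halves of the boundary, $K_\pm(x-x_0)$ and its first two derivatives are $O(e^{-dL})$. Since $\varepsilon=e^{-L/4}$, we obtain for $i=1,2$

$$|G^{(i)}(x_0)|\le c\int_{x_0-L}^{x_0+L}\frac{|G(x)|}{(1+|x-x_0|)^2}\,dx+c\,\varepsilon\|\rho\|_Y .$$

The weight $|d\tau/dx|=\tau/L$ varies by a bounded factor over the interval of integration. The values of $\varphi$ for $T<\tau\le eT$ are bounded by $c\|\varphi\|_1$ because of (3.1). Now (5.2) follows by summation over the groups. ∎

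For $\varphi=S^*\rho$ we define

$$\Psi(u)=(\varphi,u)_U-\tfrac12\|u\|_U^2,\qquad E=\max_C\Psi-\max_{C_\sigma}\Psi .$$

**Lemma 5.2.** *In the unconstrained case,*

$$E\le c\,\sigma^4\big(\|\varphi\|_2^2+\nu\|\rho\|_Y^2\big).\tag{5.3}$$

*In the constrained case,*

$$E\le c\,\sigma^2\big(1+\|\varphi\|_1+\nu\|\rho\|_Y^2\big),\tag{5.4}$$

*and under condition* (2.6) *also $E\le c\,\sigma^3\|\varphi\|_1^2$.*

**Proof.** The maximum over $C$ is attained at the pointwise projection $w$ of $\varphi$ onto $[a,b]$, or at $w=\varphi$ if there are no constraints. Let $v$ be the nodal interpolant of $w$. On the last cell of the finite grid we continue $v$ as a constant in time. Then

$$E\le\int_0^T\!\!\int_\Gamma f\,d\xi\,d\tau,\qquad f=(\varphi-w)(w-v)+\tfrac12(w-v)^2 .$$

We have $\|\varphi(\tau)\|_{L^2(\Gamma)}\le c\tau^{-1/4}\|\rho\|_Y$. Thus the last cell of the finite grid contributes at most $c\varepsilon^2\|\rho\|_Y^2$ without constraints, and at most $c\varepsilon(1+\|\rho\|_Y)$ with constraints.

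In the unconstrained case, $|w-v|\le h_l^2M_l$ on $I_l$. Hence (5.3) follows from (5.1) and (5.2).

In the constrained case we fix $\xi$ and $l$, and we may assume that $\varphi(\cdot,\xi)$ is not constant. A closed cell in $I_l$ is called *critical* if $\varphi$ attains one of the values $a,b$ in it. On every other cell, either $f=0$, or $w=\varphi$ and $|w-v|\le\min(h_l^2M_l,b-a)$.

Let $o_k$ be the oscillation of $\varphi$ on a critical cell. Then $o_k\le h_lM_l$, and on this cell

$$f\le\tfrac32\,o_k\min(o_k,b-a).$$

Between two consecutive zeros of $\varphi-a$ there is a zero of $\varphi_\tau$. Therefore the sum of $|\varphi_\tau|$ over all zeros of $\varphi-a$ in $I_l$ is at most

$$\max_{I_l}|\varphi_\tau|+\int_{I_l}|\varphi_{\tau\tau}|\,d\tau\le\frac{2M_l}{|I_l|}.$$

The same holds for $\varphi-b$. Each zero belongs to at most two cells. Taylor expansion at these zeros gives $\sum o_k\le ch_lM_l$, however many critical cells there are. Altogether,

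$$\int_{I_l}f\,d\tau\le c\,|I_l|\,h_l^2M_l\min(h_lM_l,1).$$

Bounding the minimum by $1$, we get (5.4) from (5.1) and (5.2). Under (2.6) we bound it by $h_lM_l$ and use the last assertion of Lemma 5.1. ∎

**Proof of Theorems 2.3 and 2.4.** We choose $\rho=(y_*-Su_\sigma)/\nu$ and $\varphi=S^*\rho$. By (2.2), $u_\sigma$ maximizes $\Psi$ over $C_\sigma$. Expanding the squares, we find

$$J(u_\sigma)-J(\bar u)=\nu\big(\Psi(\bar u)-\Psi(u_\sigma)\big)-\tfrac12\|S(\bar u-u_\sigma)\|_Y^2 .$$

Together with (2.1), this yields

$$\tfrac\nu2\|\bar u-u_\sigma\|_U^2\le J(u_\sigma)-J(\bar u)\le\nu E .\tag{5.5}$$

In the unconstrained case, $u_\sigma$ is the orthogonal projection of $\varphi$ onto $U_\sigma$, so that $\|\varphi\|_2^2=\|u_\sigma\|_U^2+2E$. Using (5.5) and $J(\bar u)\le\frac\nu2\|u^\dagger\|_U^2$, we get

$$\|\varphi\|_2^2+\nu\|\rho\|_Y^2=2E+\tfrac2\nu J(u_\sigma)\le4E+\|u^\dagger\|_U^2 .$$

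For small $\sigma$, estimate (5.3) gives $E\le c\sigma^4\|u^\dagger\|_U^2$. By (5.5), this proves (2.4).

In the constrained case, the control $u=u^\dagger+\delta\operatorname{sign}\varphi$ is admissible. Hence $\Psi(u)\le\Psi(u_\sigma)+E$. Moreover,

$$(\varphi,u^\dagger-u_\sigma)_U=(\rho,y_*-Su_\sigma)_Y=\nu\|\rho\|_Y^2 .$$

These two relations give

$$\delta\|\varphi\|_1+\nu\|\rho\|_Y^2\le\tfrac12\|u\|_U^2+E\le c+E .$$

For small $\sigma$, estimate (5.4) shows that the left-hand side is bounded independently of $\nu$. Thus $E\le c\sigma^2$, and $E\le c\sigma^3$ under (2.6). The assertions follow from (5.5). ∎

## 6. Examples

**Example 6.1.** Consider the harmonic grid $t_k=T-(\frac1T+kh)^{-1}$ with $h>0$. Its density is $D=1/h$. Condition (2.3) reads

$$h<2\pi\quad(d=1),\qquad h<\frac{8\pi}{3\sqrt3}\approx4.84\quad(d\ge2).$$

For $h=6$ and the horizon $T=1.58$ used in [16], the first nodes are approximately $0$, $1.429$, $1.501$ and $1.526$. Although the first cell covers ninety percent of the time interval, no reachable state is lost for $d=1$. For the square, the same grid loses reachable states, and $(\mathrm P_\sigma)$ is not stable as $\nu\to0$.

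**Example 6.2.** An infinite geometric grid $t_k=T-T\vartheta^k$ with $0<\vartheta<1$ has $D=0$, however close $\vartheta$ is to one. Every finite grid is contained in a separated grid with $D=0$. Hence the negative assertions of Theorems 2.1 and 2.2 apply to all these grids.

Whenever a separated grid violates (2.3), the constrained problem is affected as well. Take a bounded $u$ with $Su\notin S(U_\sigma\cap L^\infty)$, and put $u^\dagger=\frac{a+b}2+\eta u$ with a small $\eta>0$. Then $y_*=Su^\dagger$ satisfies Assumption (B), and $J(\bar u)\le c\nu$. However, $y_*$ lies outside the closed set $SC_\sigma$. Thus $J(u_\sigma)$ stays above a positive constant for all $\nu$.

**Example 6.3.** Let $y_d=0$, so that (P) is the penalized null control problem. Estimate (3.1) implies $|(y_*,\rho)_Y|\le c_0\|y^o\|_Y\|S^*\rho\|_1$ with $c_0=c_0(T,d)$. By duality, there is an exact control with $\|u^\dagger\|_\infty\le c_0\|y^o\|_Y$. Hence Assumption (B) holds for every $y^o$ in the unconstrained case. In the constrained case it holds if $\min(-a,b)>c_0\|y^o\|_Y$. In these situations Theorem 2.3 gives convergence rates for the control discretization which are uniform in the penalty parameter.

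## References

[1] Aikawa, H., Hayashi, N. and S. Saitoh: *The Bergman space on a sector and the heat equation.* Complex Variables Theory Appl. 15 (1990), 27–36.

[2] Beurling, A.: *Balayage of Fourier–Stieltjes transforms.* In: The Collected Works of Arne Beurling, Vol. 2. Boston: Birkhäuser 1989, pp. 341–350.

[3] Boas, R. P.: *Entire Functions.* New York: Academic Press 1954.

[4] Boyer, F.: *On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems.* ESAIM Proc. 41 (2013), 15–58.

[5] Burq, N. and I. Moyano: *Propagation of smallness and control for heat equations.* J. Eur. Math. Soc. 25 (2023), 1349–1377.

[6] von Daniels, N. and M. Hinze: *Variational discretization of a control-constrained parabolic bang-bang optimal control problem.* J. Comput. Math. 38 (2020), 14–40.

[7] Ervedoza, S. and E. Zuazua: *Sharp observability estimates for heat equations.* Arch. Ration. Mech. Anal. 202 (2011), 975–1017.

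[8] Fattorini, H. O. and D. L. Russell: *Exact controllability theorems for linear parabolic equations in one space dimension.* Arch. Ration. Mech. Anal. 43 (1971), 272–292.

[9] Hartmann, A., Kellay, K. and M. Tucsnak: *From the reachable space of the heat equation to Hilbert spaces of holomorphic functions.* J. Eur. Math. Soc. 22 (2020), 3417–3440.

[10] Hartmann, A. and M.-A. Orsoni: *Separation of singularities for the Bergman space and application to control theory.* J. Math. Pures Appl. 150 (2021), 181–201.

[11] Landau, H. J.: *Necessary density conditions for sampling and interpolation of certain entire functions.* Acta Math. 117 (1967), 37–52.

[12] Lü, Q. and Y. Wang: *From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes.* Preprint 2026, arXiv:2610.02983.

[13] Malanowski, K.: *Convergence of approximations vs. regularity of solutions for convex, control-constrained optimal control problems.* Appl. Math. Optim. 8 (1981), 69–95.

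[14] Meidner, D. and B. Vexler: *A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part II: Problems with control constraints.* SIAM J. Control Optim. 47 (2008), 1301–1329.

[15] Münch, A. and E. Zuazua: *Numerical approximation of null controls for the heat equation: ill-posedness and remedies.* Inverse Probl. 26 (2010), 085018.

[16] Rösch, A.: *Error estimates for parabolic optimal control problems with control constraints.* Z. Anal. Anwend. 23 (2004), 353–376.

[17] Schwartz, L.: *Étude des sommes d'exponentielles.* Paris: Hermann 1959.

[18] Springer, A. and B. Vexler: *Third order convergent time discretization for parabolic optimal control problems with control constraints.* Comput. Optim. Appl. 57 (2014), 205–240.

[19] Wang, G., Yang, D. and Y. Zhang: *Time optimal sampled-data controls for heat equations.* Preprint 2017, arXiv:1701.06116.
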